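# Nearly Optimal Margin Mistake Bounds for Ensembles over Any Finite Family, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification when the labels are given, with margin $\gamma$, by an ensemble drawn from an explicit list of $N$ bounded base hypotheses. We give a deterministic algorithm that runs in time polynomial in $N$ and the horizon $T$. For every base family closed under negation and every $\gamma\ge 1/T$, its mistake bound is within a factor $O(\log^3(NT))$ of the best one achievable for that family and margin by any algorithm, efficient or not. For binary families of fixed VC dimension $d\ge2$, it makes $\widetilde O(\gamma^{-2d/(d+1)})$ mistakes, whereas Winnow guarantees $O(\gamma^{-2}\log N)$. For a union of $p$ sub-families, the bound adapts to the weight that the ensemble places on each, and is optimal for all weights at once up to a further factor $p$. Non-separable data cost an additional $O(\log(NT))$ times the hinge loss. The algorithm also yields a polynomial-time boosting method that outputs a weighted majority. For halfspaces in fixed dimension, its number of weak-learner calls matches the known lower bound for such methods up to logarithmic factors.

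## 1 Introduction

A successful ensemble is typically a weighted vote of simple predictors that classifies the data with some margin $\gamma$. Two polynomial-time guarantees are classical for learning such a vote online from $N$ base hypotheses. Winnow makes $O(\gamma^{-2}\log N)$ mistakes [15], and cutting-plane methods make $O(N\log(N/\gamma))$ [16, 21]. Both bounds depend on the base family only through its size.

Mohri and Yang [19], following the batch analysis of [8], asked how an online learner can exploit the structure of the base family. They proposed charging each sub-family its sequential Rademacher complexity, in proportion to its weight in the ensemble. However, even a binary hypothesis and its negation have Rademacher complexity of order $1/\sqrt T$, so bounds of this kind say nothing before order $\gamma^{-2}$ rounds. The difficulty of the task can be much lower. For base families of fixed VC dimension $d\ge 2$, ensembles shatter only $O(\gamma^{-2d/(d+1)})$ points with margin $\gamma$ [1], and this shattering dimension governs the sample complexity of boosting [9].

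This paper asks whether one efficient online algorithm can be as good as the structure allows, whatever the base family. For explicitly listed finite families and margins $\gamma\geq 1/T$, we show that it can, up to logarithmic factors and a factor equal to the number of sub-families. In Section 3, we state a mistake bound in terms of *batch* shattering dimensions, which are lower bounds for every algorithm. In Section 4, we give the algorithm and prove the bound. It minimizes a potential combining the entropy of Winnow with a volumetric barrier. In Section 5, we convert it into a batch boosting algorithm for arbitrary, possibly infinite, base families.

## 2 Notation and preliminaries

Let $\mathcal H=\{h_1,\dots,h_N\}\subset[-1,1]^{\mathcal X}$ be split into non-empty sub-families $\mathcal H_1,\dots,\mathcal H_p$. A hypothesis belonging to several of them is listed once for each. At round $t$, the learner chooses a function $f_t$, receives $(x_t,y_t)\in\mathcal X\times\{\pm1\}$, and makes a *mistake* if $y_tf_t(x_t)\le0$. There are at most $T$ rounds, with $T\geq 2$, and we write $\Lambda=\log(NT)$. The letter $C$ denotes absolute constants that may change from line to line. The notation $\widetilde O$ hides powers of logarithms. Running times count operations on real numbers, including logarithms and evaluations of the $h_i$.

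An *ensemble* is a function $f=\sum_i\alpha_ih_i$ with $\alpha$ in the simplex $\Delta_N$. Its *family weights* $\beta\in\Delta_p$ are $\beta_k=\sum_{h_i\in\mathcal H_k}\alpha_i$, and its hinge loss at margin $\gamma$ is
$$L_\gamma(f)=\sum_t\big(1-y_tf(x_t)/\gamma\big)_+ .$$
We set $\mathcal F_k=\operatorname{conv}(\mathcal H_k\cup-\mathcal H_k)$ and $\mathcal F_\beta=\sum_k\beta_k\mathcal F_k$. When each $\mathcal H_k$ is closed under negation, $\mathcal F_\beta$ is exactly the set of ensembles with family weights $\beta$.

A class $\mathcal F$ *shatters* a set of inputs with margin $\gamma$ if, for every labeling $y$ of the set, some $f\in\mathcal F$ has $y(x)f(x)\ge\gamma$ throughout the set. We denote by $\operatorname{fat}_\gamma(\mathcal F)$ the largest size of such a set. We denote by $\phi_r(\mathcal F)$ the supremum of the margins with which some $r$ inputs are shattered, or $0$ if there are none. Thus $\phi_r(\mathcal F)\le\gamma$ whenever $r>\operatorname{fat}_\gamma(\mathcal F)$. **Both quantities are measured on the inputs that actually occur.** The same definitions apply to subsets of $\mathbb R^n$, with coordinates as inputs.

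## 3 Theoretical guarantees for online ensembles

We use one result from empirical process theory.

**Theorem 1 (Theorem 1 of [18]).** *There are absolute constants $c_0,K_0>0$ such that, for $0<t<1$, every convex symmetric $\mathcal F\subset[-1,1]^n$ can be covered by $(2/t)^{K_0\operatorname{fat}_{c_0t}(\mathcal F)}$ Euclidean balls of radius $t\sqrt n$.*

The original statement allows shattering around arbitrary levels. For a convex symmetric class these levels can be taken to be zero: replace the function $f_y$ realizing the labeling $y$ by $(f_y-f_{-y})/2$.

Our main result is the following.

**Theorem 2.** *There is a deterministic algorithm, given only $\mathcal H_1,\dots,\mathcal H_p$ and $T$, that runs in time polynomial in $N$ and $T$, predicts with non-negative combinations of base hypotheses, and has the following property on every sequence. Let $f$ be an ensemble with family weights $\beta$, let $\gamma\in[1/T,1]$, and let $r\ge1$ be an integer satisfying at least one of*
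$$\text{(a)}\quad\sum_{k=1}^p\beta_k\,\phi_r(\mathcal F_k)\le\gamma\sqrt p,\qquad\qquad\text{(b)}\quad\phi_r(\mathcal F_\beta)\le\gamma .$$
*Then the number of mistakes is at most*
$$C\,p\,r\,\Lambda^3+C\,\Lambda\,L_\gamma(f).$$

Condition (a) is a weighted average of complexities, as in [19], with shattering margins in place of sequential Rademacher complexities. Condition (b) gives optimality.

**Corollary 1.** *Assume that each $\mathcal H_k$ is closed under negation. Fix $\mathcal X_0\subseteq\mathcal X$, $\beta\in\Delta_p$ and $\gamma\in[1/T,1]$. Consider the sequences with inputs in $\mathcal X_0$ that some $f\in\mathcal F_\beta$ classifies with margin $\gamma$. Let $\mathrm{OPT}$ be the best worst-case expected number of mistakes on these sequences, over all randomized algorithms that know $\mathcal X_0$, $\beta$ and $\gamma$. The algorithm of Theorem 2 makes at most $Cp\Lambda^3\cdot\mathrm{OPT}$ mistakes on each of them.*

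*Proof.* Take a non-empty such sequence and let $d=\operatorname{fat}_\gamma(\mathcal F_\beta)$ on its inputs. By symmetry $d\ge1$, so (b) holds with $r=d+1\le2d$. Presenting $d$ shattered inputs with independent uniform labels forces $d/2$ expected mistakes on any algorithm. Hence $\mathrm{OPT}\ge d/2$. □

The family may always be treated as a single block, with $p=1$. Since our algorithm ignores the rounds without a mistake, $T$ only needs to bound $1/\gamma$ and the number of mistakes. For separable data with a known margin $\gamma$, taking $T=\lceil CN/\gamma\rceil^3$ therefore gives $\Lambda=O(\log(2N/\gamma))$ on streams of any length.

To obtain concrete bounds, note that $r$ inputs cannot be shattered by $\mathcal F_k$ with a margin larger than $\min_{\sigma\in\{\pm1\}^r}\max_{h\in\mathcal H_k}\frac1r|\sum_j\sigma_jh(x_j)|$. Discrepancy bounds then give the following mistake bounds on separable data, for $p=1$.

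| Base family | Bound on $\phi_r$ | Mistakes |
|---|---|---|
| Arbitrary | $\sqrt{2\log(2N)/r}$ | $\widetilde O(\gamma^{-2})$ |
| Spanning a space of dimension $D$ | $0$ for $r>D$ | $\widetilde O(D)$ |
| Binary, with $O(r^d)$ patterns on $r$ points, for fixed $d\ge2$ | $O(r^{-1/2-1/(2d)})$ [17] | $\widetilde O(\gamma^{-2d/(d+1)})$ |
| Thresholds on a line | $2/r$ | $\widetilde O(\gamma^{-1})$ |
| $\sum_ih_i(x)^2\le1$ for all $x$ | $O(\sqrt{\log(2N)}/r)$ [2] | $\widetilde O(\gamma^{-1})$ |

The third row covers VC dimension $d$ as well as halfspaces in $\mathbb R^d$. As a structural example, let $\mathcal H_1$ consist of thresholds and let $\mathcal H_2$ be arbitrary. Condition (a) gives $\widetilde O(\gamma^{-1}+\beta_2^2\gamma^{-2})$ mistakes, without knowledge of $\beta_2$.

The algorithm never computes a shattering dimension. It is related to them through volumes, by the following lemma.

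**Lemma 1.** *Let $\mathcal F\subset[-1,1]^n$ be convex and symmetric, regard $\mathbb R^n$ as a subspace of a larger Euclidean space, and let $\zeta\in(0,1]$. Let $\mathcal P$ be a $d$-dimensional convex body whose points all lie within distance $\zeta\sqrt n$ of $\mathcal F$. If $d\ge 2K_0\,r\log(2/\zeta)$, then*
$$\operatorname{vol}_d(\mathcal P)^{1/d}\le C\sqrt{n/d}\,\big(\phi_r(\mathcal F)+\zeta\big).$$

*Proof.* Let $t=\max(\zeta,2\phi_r(\mathcal F)/c_0)$, so that $\operatorname{fat}_{c_0t}(\mathcal F)<r$. Then $\mathcal F$ is covered by at most $(2/\zeta)^{K_0r}\le2^d$ balls of radius $t\sqrt n$. This is Theorem 1 if $t<1$, and one ball suffices otherwise. Doubling the radii covers $\mathcal P$. Each resulting ball meets the affine hull of $\mathcal P$ in a set of $d$-volume at most $(10t\sqrt{n/d})^d$, because the unit ball of $\mathbb R^d$ has volume at most $(5/\sqrt d)^d$. □

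## 4 Algorithms for online ensembles

A cutting-plane method pays for every dimension it works in, while Winnow pays for the squared lengths of the base hypotheses. We select a few base hypotheses that approximately span the others on the past mistakes. We then design a potential that pays for the dimension of this span, and for lengths only outside it.

### 4.1 Vol.Winnow algorithm

The algorithm runs in phases $m=1,2,4,\dots$. Phase $m$ starts from scratch and ends after
$$M_m=m\lceil C_1p\Lambda^2\rceil$$
mistakes, where $C_1$ is a sufficiently large absolute constant. We describe one phase, using the parameters
$$\mu=10^3,\qquad \kappa=\frac1{2\mu},\qquad b=10^4,\qquad \tau=\frac{T^2}{\kappa},\qquad \nu=(NT)^{-2}.$$

**Rows.** Weight vectors have $N+T$ coordinates. The last $T$ are auxiliary and absorb margin violations. If the $j$th mistake of the phase is on $(x,y)$, define $z_j\in\mathbb R^{N+T}$ by $z_{j,i}=y\,h_i(x)$ for $i\le N$, by $z_{j,N+j}=1$, and by zeros elsewhere. Let $\mathbf c_i$ be the $i$th column of the matrix whose rows are the $z_j$ seen so far.

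**Basis and scales.** We keep a set $J\subseteq[N]$, initially empty, and a scale $\bar\lambda_k$ for each sub-family, initially $1/T$. Set $\lambda_i=\bar\lambda_k$ for $h_i\in\mathcal H_k$, and $\lambda_i=\kappa^{-1/2}$ for $i>N$. With $\Gamma=I+\tau\sum_{i\in J}\mathbf c_i\mathbf c_i^\top$, we maintain the invariant
$$\mathbf c_i^\top\Gamma^{-1}\mathbf c_i\le\kappa\lambda_i^2\quad\text{for all } i. \tag{1}$$
Equivalently, $\mathbf c_i\mathbf c_i^\top\preceq\kappa\lambda_i^2\Gamma$. In particular, (1) is preserved when all vectors and matrices are restricted to a subset of the rows. It holds automatically for $i>N$ and for $i\in J$.

**Potential.** A subset $\mathcal C$ of the mistakes are *cuts*. Let $w^{(j)}$ be the weight vector that made mistake $j$. A cut $j$ has an offset $\epsilon_j\geq 1$ and an affine slack
$$s_j(w)=\epsilon_j+\langle z_j,w-w^{(j)}\rangle .$$
Define
$$G(w)=\Gamma+\sum_i\frac{w_i}{\lambda_i}\mathbf c_i\mathbf c_i^\top,\qquad S(w)=\operatorname{diag}(s_j(w))_{j\in\mathcal C},\qquad \psi(x)=x\log\frac x\nu+\nu ,$$
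and note that $\psi(x)\ge x$ for $x\geq 0$. Write $G_{\mathcal C}$ for the principal submatrix of $G$ on the cuts. The potential is
$$\Psi(w)=\sum_i\lambda_i\psi(w_i)-\sum_{j\in\mathcal C}\log\frac{s_j(w)}{\epsilon_j}+\mu D(w),\qquad D(w)=\log\det\big(I+S^{-1}G_{\mathcal C}S^{-1}\big),$$
on the polytope $\mathcal K=\{w\in[0,2bT]^{N+T}: s_j(w)\ge1\text{ for all }j\in\mathcal C\}$.

**Width.** For a new row $j$ and $u\in\mathbb R^{\mathcal C}$, let $v=(-u,1)$, indexed by $\mathcal C\cup\{j\}$ and extended by zeros. Define
$$Q_w(u)=\sum_{l\in\mathcal C}s_l(w)^2u_l^2+v^\top G(w)v,\qquad \omega(w)^2=\min_uQ_w(u).$$
Since $G\succeq I$, we have $\omega\ge1$.

**Algorithm 1** Vol.Winnow, phase $m$

> **Initialize:** no rows, $J=\mathcal C=\emptyset$, and $\bar\lambda_k=1/T$ for all $k$.
>
> **For** $j=1,\dots,M_m$:
>
> 1. **Compute** $w^{(j)}\in\mathcal K$ with $\Psi(w^{(j)})\le\min_{\mathcal K}\Psi+\mu^{-2}$.
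> 2. **Predict** with $\sum_{i\le N}w^{(j)}_ih_i$ until a mistake occurs, and append the row $z_j$.
> 3. **Cut:** if (1) still holds, set $\epsilon_j=\mu\,\omega(w^{(j)})$ and add $j$ to $\mathcal C$.
> 4. **Repair:** otherwise, while some $i$ violates (1), add $i$ to $J$. Each time $m$ members of some $\mathcal H_k$ have been added at its current scale, double $\bar\lambda_k$.

An index enters $J$ at most once. A violation requires $\kappa\lambda_i^2<\|\mathbf c_i\|^2\le T$. Hence every scale stays below $2\sqrt{T/\kappa}$, each is doubled $O(\log T)$ times, and
$$|J|\le Cpm\Lambda. \tag{2}$$

**Theorem 3.** *There is an absolute constant $C_0$, independent of $C_1$, with the following property. After the update that follows the $M$th mistake of any phase, every ensemble $f$ with family weights $\beta$ and every $\gamma\in[1/T,1]$ satisfy*
$$M\le C_0\Lambda\Big(1+|J|+\frac1\gamma\sum_k\beta_k\bar\lambda_k+L_\gamma(f)\Big).$$

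We will show that $\min\Psi$ never decreases and grows by a constant at each cut, and then evaluate $\Psi$ at the comparator. The determinant contains the weights $w$ themselves, so $D$ need not be convex. The invariant (1) ensures that the entropy compensates for this.

For $w,w'\in\mathcal K$, write $s_l=s_l(w)$ and $s'_l=s_l(w')$, and define, with $0/0=0$,
$$\rho(w,w')^2=\sum_i\lambda_i\frac{(w_i'-w_i)^2}{w_i'+w_i}+\sum_{l\in\mathcal C}\frac{(s_l'-s_l)^2}{(s_l'+s_l)^2}.$$

**Lemma 2.** *Under (1), $\Psi$ is convex on $\mathcal K$. If $\Psi(w)\le\min_{\mathcal K}\Psi+\mu^{-2}$, then every $w'\in\mathcal K$ satisfies*
$$\Psi(w')\ge\Psi(w)+\tfrac18\rho(w,w')^2-2\mu^{-2}.$$

*Proof.* Expand the determinant into principal minors and apply the Cauchy–Binet formula. This shows that $e^D$ is a polynomial with non-negative coefficients in the variables $w_i$ and $s_l^{-2}$. Thus $D=\Xi\big((\log w_i)_i,(-2\log s_l)_l\big)$, where $\Xi$ is convex and non-decreasing in each argument.

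Restrict all vectors and matrices to the cuts. Since $D=\log\det(S^2+G)-2\sum_l\log s_l$, the derivative of $\Xi$ in the argument $\log w_i$ is
$$\frac{w_i}{\lambda_i}\,\mathbf c_i^\top(S^2+G)^{-1}\mathbf c_i\le\frac{w_i}{\lambda_i}\,\mathbf c_i^\top\Gamma^{-1}\mathbf c_i\le\kappa\lambda_iw_i .$$
Consider a line with direction $q$ through a point with positive coordinates. Along it, $-2\log s_l$ is convex and $\log w_i$ has second derivative $-q_i^2/w_i^2$. The chain rule gives
$$\mu D''\ge-\mu\kappa\sum_i\lambda_i\frac{q_i^2}{w_i}=-\frac12\sum_i\lambda_i\frac{q_i^2}{w_i}.$$
As $\psi''(x)=1/x$, the function $\mu D+\frac12\sum_i\lambda_i\psi(w_i)$ is convex. Continuity extends this to the boundary.

The remaining part of $\Psi$ is $\frac12\sum_i\lambda_i\psi(w_i)-\sum_l\log(s_l/\epsilon_l)$. Between two numbers $x$ and $x'$, we have $\psi''\ge1/(x+x')$ and $(-\log)''\ge1/(x+x')^2$. Therefore
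$$\frac{\Psi(w)+\Psi(w')}2\ge\Psi\Big(\frac{w+w'}2\Big)+\frac{\rho(w,w')^2}{16}.$$
The value at the midpoint is at least $\Psi(w)-\mu^{-2}$, which proves the claim. □

**Lemma 3.** *A repair does not decrease $\Psi$ at any point.*

*Proof.* The cuts and $\mathcal K$ are unchanged. Restrict to the cuts, on which the old invariant holds, and use primes for the new quantities. We have $G-G'\preceq\sum_iw_i(1/\lambda_i-1/\lambda_i')\mathbf c_i\mathbf c_i^\top$ and $S^2+G'\succeq\Gamma$. By concavity of $\log\det$,
$$D-D'\le\sum_iw_i\Big(\frac1{\lambda_i}-\frac1{\lambda_i'}\Big)\kappa\lambda_i^2\le\kappa\sum_i(\lambda_i'-\lambda_i)w_i .$$
The entropy term grows by $\sum_i(\lambda_i'-\lambda_i)\psi(w_i)\ge\sum_i(\lambda_i'-\lambda_i)w_i$, and $\mu\kappa<1$. □

**Lemma 4.** *A cut increases $\min_{\mathcal K}\Psi$ by at least $80\mu^{-2}$.*

*Proof.* Let $j$ be the new cut and $w=w^{(j)}$. Let $\Psi'$ and $\mathcal K'\subseteq\mathcal K$ be the new potential and domain. By the Schur complement formula, for $w'\in\mathcal K'$,
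$$\Psi'(w')=\Psi(w')-\log\frac{s_j(w')}{\epsilon_j}+\mu\log\Big(1+\frac{\omega(w')^2}{s_j(w')^2}\Big). \tag{3}$$

First suppose that $\rho=\rho(w,w')\le1/3$, where $\rho$ is computed with the old cuts. Then $s_l+s_l'\le3\min(s_l,s_l')$ for all $l\in\mathcal C$. For $u\in\mathbb R^{\mathcal C}$ and $v=(-u,1)$, let $e_i=\langle v,\mathbf c_i\rangle$. Thus $z_j=\sum_lu_lz_l+e$, and (1) gives $e_i^2\le\kappa\lambda_i^2\,v^\top\Gamma v$. Define
$$\bar Q(u)=\sum_l(s_l+s_l')^2u_l^2+v^\top\Gamma v+\sum_i\frac{w_i+w_i'}{\lambda_i}e_i^2 .$$
For $x,x'\ge0$ we have $x+x'\le4x+4(x-x')^2/(x+x')$, as one sees by separating the cases $x'\le3x$ and $x'>3x$. Hence
$$\sum_i\frac{w_i+w_i'}{\lambda_i}e_i^2\le4\sum_i\frac{w_i}{\lambda_i}e_i^2+4\kappa\rho^2\,v^\top\Gamma v .$$
It follows that $Q_w\le\bar Q\le9Q_w$. The same holds with $w'$ in place of $w$, so
$$\omega(w')\ge\omega(w)/3 .$$
Choosing $u$ to minimize $Q_w$ and applying the Cauchy–Schwarz inequality also gives
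$$|\langle z_j,w'-w\rangle|=\Big|\sum_lu_l(s_l'-s_l)+\sum_ie_i(w_i'-w_i)\Big|\le\rho\sqrt{\bar Q(u)}\le3\rho\,\omega(w).$$

Since $\epsilon_j=\mu\,\omega(w)$, we obtain $|s_j(w')/\epsilon_j-1|\le3\rho/\mu\le10^{-3}$. The last term of (3) is therefore at least
$$\mu\log\Big(1+\frac1{9(1.001)^2\mu^2}\Big)\ge\frac1{10\mu}=100\mu^{-2}.$$
Combining this with Lemma 2,
$$\Psi'(w')-\Psi(w)\ge\frac{\rho^2}8-\frac{3\rho}\mu+98\mu^{-2}\ge80\mu^{-2}. \tag{4}$$

Now suppose that $\rho(w,w')>1/3$. The point $w$ belongs to $\mathcal K'$, and $\Psi'(w)\le\Psi(w)+10^{-3}$ by (3). The segment from $w$ to $w'$ contains a point $w''$ with $\rho(w,w'')=1/3$. The first inequality in (4) gives $\Psi'(w'')\ge\Psi(w)+10^{-2}>\Psi'(w)$. Since $\Psi'$ is convex, $\Psi'(w')\ge\Psi'(w'')$.

In both cases $\Psi'(w')\ge\min_{\mathcal K}\Psi+80\mu^{-2}$. □

*Proof of Theorem 3.* Initially $\Psi\ge0$. By Lemmas 3 and 4, $\min_{\mathcal K}\Psi\ge80\mu^{-2}|\mathcal C|$.

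Before mistake $j$, the coordinate $N+j$ enters $\Psi$ only through its entropy term, and enters no slack. Comparing $w^{(j)}$ with the vector in which this coordinate is set to zero gives $w^{(j)}_{N+j}\le\psi(w^{(j)}_{N+j})\le\nu+\mu^{-2}\le1$. Since a mistake was made,
$$\langle z_j,w^{(j)}\rangle\le1. \tag{5}$$

Let $f=\sum_i\alpha_ih_i$, and define $a\in[0,2bT]^{N+T}$ as follows. Set $a_i=b\alpha_i/\gamma$ for $i\le N$. Set $a_{N+j}=b(1-yf(x)/\gamma)_+$ if mistake $j$ was on $(x,y)$, and set the other coordinates to zero. Then $\langle z_j,a\rangle\ge b$. By (5), $s_j(a)\ge\max(\epsilon_j,b)$ for every cut. Hence $a\in\mathcal K$, and the logarithmic barrier terms of $\Psi(a)$ are non-positive.

Restrict to the cuts and let $B=I+\Gamma/b^2$. Concavity of $\log\det$, the inequality $B\succeq\Gamma/b^2$ and (1) give
$$D(a)\le\log\det\big(I+G(a)/b^2\big)\le\log\det B+\kappa\sum_i\lambda_ia_i .$$
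The matrix $\Gamma-I$ has rank at most $|J|$ and norm at most $\tau NT$, so $\log\det B\le|\mathcal C|/b^2+C\Lambda|J|$. Also,
$$\sum_i\lambda_i\psi(a_i)\le\log(2bT/\nu)\sum_i\lambda_ia_i+\nu\sum_i\lambda_i\le C\Lambda\sum_i\lambda_ia_i+C .$$
Since $\mu/b^2=10\mu^{-2}$, we conclude that
$$80\mu^{-2}|\mathcal C|\le\Psi(a)\le10\mu^{-2}|\mathcal C|+C\Lambda\Big(1+|J|+\sum_i\lambda_ia_i\Big).$$
Finally, $\sum_i\lambda_ia_i\le b\big(\gamma^{-1}\sum_k\beta_k\bar\lambda_k+\kappa^{-1/2}L_\gamma(f)\big)$. Each repair enlarges $J$, so $M\le|\mathcal C|+|J|$. The bound follows. □

### 4.2 Proof of Theorem 2

It remains to show that a scale becomes large only when many inputs can be shattered. Let $C_2=4K_0$.

**Lemma 5.** *Suppose that phase $m\ge C_2r\Lambda$ is completed, and let $M=M_m$. For every $\beta\in\Delta_p$ and every non-empty $A\subseteq[p]$, the final scales satisfy*
$$\min_{k\in A}\beta_k\bar\lambda_k\le C\sqrt{\frac{mM}{|A|}}\,\Big(\phi_r(\mathcal F_\beta)+\frac1T\Big).$$

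*Proof.* Since $M\ge p$, the claim is immediate if some $k\in A$ has $\beta_k=0$ or $\bar\lambda_k=1/T$. Otherwise, for $k\in A$, let $J_k$ be the $m$ indices added at scale $\bar\lambda_k/2$, and let $\theta_k=\sqrt\kappa\,\bar\lambda_k/2$. At the moment when $i\in J_k$ was added,
$$\theta_k^2<\mathbf c_i^\top\Gamma^{-1}\mathbf c_i=\min_{u\in\mathbb R^J}\Big\|\mathbf c_i-\sum_{l\in J}u_l\mathbf c_l\Big\|^2+\frac{\|u\|^2}\tau .$$
Appending rows, or using fewer columns, can only increase this minimum.

Take the final columns and define $\tilde{\mathbf c}_i=(\mathbf c_i,\tau^{-1/2}\mathbf e_i)$ for $i\in\bigcup_{k\in A}J_k$, where the $\mathbf e_i$ are orthonormal. In order of insertion, each $\tilde{\mathbf c}_i$ with $i\in J_k$ is at distance more than $\theta_k$ from the span of its predecessors. Therefore the body
$$\mathcal P=\sum_{k\in A}\beta_k\operatorname{conv}\{\pm\tilde{\mathbf c}_i:i\in J_k\}$$
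has dimension $d=|A|m$ and volume at least $\prod_{k\in A}(2\beta_k\theta_k)^m/m!$. In particular, $\operatorname{vol}_d(\mathcal P)^{1/d}\ge\min_{k\in A}\beta_k\theta_k/m$.

Every point of $\mathcal P$ is within $\tau^{-1/2}\le1/T$ of the restriction of $\mathcal F_\beta$ to the $M$ mistakes, with each coordinate multiplied by its label. These signs do not affect shattering. Lemma 1 with $n=M$ and $\zeta=1/T$ gives the result. □

*Proof of Theorem 2.* Suppose that phase $m\ge C_2r\Lambda$ is completed, and let $M=M_m$. We claim that
$$\sum_k\beta_k\bar\lambda_k\le C\gamma\sqrt{pmM}. \tag{6}$$
Under (a), Lemma 5 applied to a single sub-family with weight one gives $\bar\lambda_k\le C\sqrt{mM}(\phi_r(\mathcal F_k)+\gamma)$. Averaging with the weights $\beta_k$ gives (6). Under (b), apply Lemma 5 to the indices of the $q$ largest numbers $\beta_k\bar\lambda_k$. The $q$th largest is then at most $C\gamma\sqrt{mM/q}$, and summing over $q\le p$ gives (6).

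Insert (2) and (6) into Theorem 3 and use $pm\Lambda^2\le M/C_1$. This gives
$$M\le C\big(C_1^{-1}+C_1^{-1/2}\big)M+C_0\Lambda L_\gamma(f),$$
where $C$ does not depend on $C_1$. For $C_1$ large enough, $M\le2C_0\Lambda L_\gamma(f)$.

Every completed phase thus has either $M_m\le Cpr\Lambda^3$ or $M_m\le2C_0\Lambda L_\gamma(f)$. The budgets double, so the total number of mistakes is at most four times the budget of the last completed phase, or at most $M_1$ if there is none. This proves the bound.

For the running time, only Step 1 needs attention. By (5), $\mathcal K$ contains the box $[0,1/N]^N\times[2,3]^T$, and by definition it is contained in $[0,2bT]^{N+T}$. The offsets satisfy $\epsilon_j^2\le\mu^2G_{jj}(w^{(j)})$. Consequently the offsets, the slacks and $|\Psi|$ are polynomially bounded on $\mathcal K$. Values and gradients of $\Psi$ at interior points require only matrix operations. For a convex function of range $R$ on a body in $\mathbb R^n$ whose outer and inner radii have ratio $R'$, the ellipsoid method reaches accuracy $\delta$ in $O(n^2\log(RR'/\delta))$ steps [3, Theorem 2.4]. The algorithm is therefore polynomial. □

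Several ingredients of Vol.Winnow come from earlier work. The volumetric barrier, and the placement of a cut at a distance proportional to the local width, are due to Vaidya [21]. Its combination with the logarithmic barrier is used for online portfolios in [13]. Coordinate-dependent scales in the entropy appear in [4], and auxiliary coordinates for margin violations in [12]. Selection by ridge residuals resembles online row sampling [7]. Lemma 5 is related to the comparison between greedy selection and the entropy of convex hulls in [14]. The new elements are the dependence of the determinant on the current weights and the invariant that keeps the resulting potential convex.

Other data-dependent online bounds do not give Theorem 2. The bound of the second-order Perceptron [6] is Euclidean and grows with $\sum_tf(x_t)^2$, so it is hurt by examples with large margins. ZigZag [10] attains empirical Rademacher complexities, which again lead to $\gamma^{-2}$ for binary families. The geometry in the last row of our table belongs to the non-dual settings whose first-order oracle complexity is studied in [5].

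Our bound does not dominate the earlier ones in every regime. Its constants are large, and Winnow has fewer logarithmic factors. Because of the factor $\Lambda$ on the hinge loss, it also does not imply the regret bound of [19] on noisy data.

## 5 Online-to-batch conversion

Exchanging the roles of examples and hypotheses turns an online algorithm into a boosting algorithm [11]. The base family then no longer needs to be listed, or even finite. In this section, $N$ denotes the size of a training sample $(x_i,y_i)_{i=1}^N$.

**Theorem 4.** *Let $\mathcal H\subset[-1,1]^{\mathcal X}$ be arbitrary, let $\mathcal F=\operatorname{conv}(\mathcal H\cup-\mathcal H)$, and let $\gamma\in(0,1]$ be known. Suppose that, for every distribution $P$ on the sample, a weak learner returns some $h\in\mathcal H$ with $\sum_iP_iy_ih(x_i)\ge\gamma$. There is an algorithm that calls the weak learner at most*
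$$C\big(1+\operatorname{fat}_\gamma(\mathcal F)\big)\log^3(2N/\gamma)$$
*times, otherwise runs in time polynomial in $N$ and $1/\gamma$, and outputs a convex combination of the returned hypotheses with margin at least $\gamma/2$ on the sample. Here $\operatorname{fat}_\gamma$ is measured on the sample.*

For halfspaces in $\mathbb R^d$ with fixed $d\ge2$, this gives $\widetilde O(\gamma^{-2d/(d+1)})$ calls. Alon et al. [1] prove that every booster that outputs a weighted majority needs $\widetilde\Omega(\gamma^{-2d/(d+1)})$ calls in this case to reach constant accuracy. By standard margin bounds, a sample of size polynomial in $1/\gamma$ suffices for that accuracy, so the two bounds match up to logarithmic factors.

Fewer calls are possible with aggregation rules other than a vote. The method of [1] does this in time exponential in $1/\gamma$, and the method of [20] does it efficiently under a closure assumption on the concept class.

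*Proof.* Run Vol.Winnow with $p=1$ and $T=\lceil C'N/\gamma\rceil^2$, where $C'$ is a large absolute constant. Its inputs are hypotheses $h\in\mathcal H$, its labels are all $+1$, and its base functions are
$$g_i(h)=\tfrac12\big(\gamma-y_ih(x_i)\big),\qquad i\le N .$$
At each round, give the weak learner the distribution proportional to $(w_i)_{i\le N}$, or any distribution if this vector is zero. Present the returned hypothesis as the next input. Since $\sum_{i\leq N}w_ig_i(h)\le0$, every round is a mistake. After each round, use linear programming to test whether a convex combination of the returned hypotheses has margin $\gamma/2$, and stop if so.

Let $r=\operatorname{fat}_\gamma(\mathcal F)+1$. Suppose that a phase $m\ge C_2r\Lambda$ is completed without stopping, and let $M=M_m$. By the minimax theorem, some $\alpha\in\Delta_N$ satisfies $\sum_i\alpha_ig_i(h)\ge\gamma/4$ for every returned $h$. Theorem 3, applied with margin $\gamma/4$, gives
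$$M\le C_0\Lambda\big(1+|J|+4\bar\lambda/\gamma\big). \tag{7}$$

We claim that $\bar\lambda\le C\gamma\sqrt{mM}$. This is clear if $\bar\lambda=1/T$. Otherwise, let $\theta=\sqrt\kappa\,\bar\lambda/2$, and let $\widetilde Z$ be the $(M+m)\times m$ matrix whose columns are the vectors $\tilde{\mathbf c}_i$ from the proof of Lemma 5. That proof gives $\det(\widetilde Z^\top\widetilde Z)>\theta^{2m}$. By the Cauchy–Binet formula, some $m$ rows of $\widetilde Z$ have a determinant of absolute value at least
$$\theta^m\binom{M+m}{m}^{-1/2}\ge\Big(\theta\sqrt{\frac m{2eM}}\Big)^m .$$
The symmetric convex hull $\mathcal P\subset\mathbb R^m$ of these rows therefore satisfies $\operatorname{vol}_m(\mathcal P)^{1/m}\ge\theta/(2\sqrt{mM})$.

Each row either has the form $\frac12(\gamma-y_ih(x_i))_i$ on the $m$ selected examples, or has norm $\tau^{-1/2}\le\gamma$. Hence $\mathcal P$ lies within distance $\gamma\sqrt m$ of $\{(y_if(x_i))_i:f\in\mathcal F\}$. Lemma 1 with $n=d=m$ and $\zeta=\gamma$ gives $\theta/\sqrt{mM}\le C(\phi_r(\mathcal F)+\gamma)\le 2C\gamma$, which proves the claim.

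Inserting the claim and (2) into (7) gives $M\le C(C_1^{-1}+C_1^{-1/2})M$, which is impossible for $C_1$ large enough. The procedure therefore stops within $Cr\Lambda^3$ rounds. Since $r\le N+1$, this is less than $T$ when $C'$ is large enough. Finally, $\Lambda=O(\log(2N/\gamma))$. □

## 6 Conclusion

For every explicitly listed finite base family closed under negation and every margin $\gamma\ge1/T$, the optimal mistake bound of online ensembles is the batch shattering dimension up to a factor $O(\log^3(NT))$, and a single polynomial-time algorithm attains it. The algorithm adapts to the mixture weights of $p$ sub-families at the price of a factor $p$. It also yields a boosting method whose number of calls is bounded by the same dimension, up to logarithmic factors. We leave open whether the factor $p$ can be removed in polynomial time, and whether the coefficient of the hinge loss can be reduced to one.
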